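# Least squares over all monotone splines: a maximal inequality and optimal uniform rates under regular designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pointwise error bound is proved for least squares over the cone of all nondecreasing splines of any fixed degree. The design is required to give comparable mass to the knot intervals and to be nondegenerate within each of them. The error at a point is then at most the Hardy–Littlewood maximal function of the local noise and approximation errors, times a logarithmic factor. For Hölder targets and knots with bounded mesh ratio, this factor is absent. In that setting, and without strict monotonicity, the estimator attains the minimax pointwise and uniform regression rates under sub-Gaussian noise, for every smoothness up to the order of the spline. Its partial sums also stay close to those of isotonic regression. Corresponding results are given for a distribution function and its density. The logarithmic factor cannot be dropped in general: for cubic splines on $N$ equal intervals, the uniform error can be a constant times $N^{1/4}$ times the best possible.

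**Keywords:** distribution function; isotonic regression; maximal function; monotone spline; uniform convergence

**AMS Subject Classification:** 62G08; 62G20; 41A15; 41A29

## 1. Introduction

Distribution functions, growth curves and many dose–response curves are smooth and nondecreasing. A natural estimator of such a function is the nondecreasing spline closest to the data in the least squares sense. Its $L_2$ error is easy to control, because projection onto a convex set is a contraction. Its error at a point, or in the supremum norm, is much harder to control once the constraint is active.

Two versions of the constraint are in use. Ramsay (1988) and Xue and Wang (2010) require ordered B-spline coefficients, and the latter authors use this device to smooth the empirical distribution function. He and Shi (1998), working with absolute loss, allow every nondecreasing quadratic spline. The two cones coincide up to degree two. From degree three on, the cone of all monotone splines is not polyhedral, although the fit can be computed by conic programming (Papp and Alizadeh 2014). The difference matters for accuracy. The full cone retains the approximation order of unconstrained splines (DeVore 1977), whereas coefficient constraints saturate (de Boor and Daniel 1974).

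Uniform error bounds have been obtained in two ways. Xue and Wang (2010) assume a derivative bounded away from zero and argue that the constraint is eventually inactive. Such an argument cannot treat flat stretches, stationary points or vanishing densities. The second way is to show that the fit is Lipschitz in the supremum norm, uniformly in the number of knots. This was done by Shen and Wang (2011) for monotone P-splines, by Wang and Shen (2012) for convex splines, and by Lebair and Shen (2015) for derivative constraints of general order. These papers are the closest earlier work. They treat polyhedral cones, one face at a time.

For unconstrained splines, supremum norm stability is well established (Shadrin 2001; Huang 2003), and Passenbrunner and Shadrin (2014) bound the projection by a maximal function. Isotonic regression satisfies a similar bound through its min–max formula. Isotonising or rearranging an unconstrained fit preserves its uniform rate but generally introduces corners (Mammen 1991; Chernozhukov, Fernández-Val and Galichon 2009). We know of no optimal pointwise or uniform bound for the full spline cone in degree three or more when the constraint is active.

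This paper gives such bounds for designs that are regular relative to the knots, in the sense of (A1) below. The main result is a deterministic maximal inequality, with a logarithmic factor, for both cones and for locally defined cones between them. For Hölder targets and bounded mesh ratio the factor disappears. The inequality then yields optimal rates in every degree, together with a comparison with isotonic regression. That comparison gives a precise form to the insensitivity to surplus knots reported by Meyer (2008). We also show that the Lipschitz approach cannot work for the full cubic cone, even with equally spaced knots.

Section 2 defines the estimators, Section 3 states the error bounds, and Section 4 presents the counterexample. All proofs are in the appendices.

## 2. Spline estimation

Fix a degree $p\ge1$ and knots $0=t_0<\dots<t_N=1$. Put $t_i=0$ for $i<0$ and $t_i=1$ for $i>N$. The knot intervals are $[t_{i-1},t_i)$, with the last one closed. Let $S$ be the space of $C^{p-1}$ splines of degree $p$ on these knots. Its B-splines $B_0,\dots,B_J$, where $J=N+p-1$, sum to one and have supports $T_j=[t_{j-p},t_{j+1}]$.

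Write $I_j=\sum_{i\ge j}B_i$. For $1\le j\le J$, the derivative $M_j=I_j'$ is the B-spline of degree $p-1$ on $[t_{j-p},t_j]$ with integral one. If $s=\sum\beta_jB_j$, then
$$
s'=\sum_{j=1}^J(\Delta_js)M_j,\qquad \Delta_js=\beta_j-\beta_{j-1}.
$$

Let $\mathcal L$ be a family of nonnegative vectors in $\mathbb R^J$, each supported on at most $p$ consecutive indices. Define
$$
\mathcal C=\{u\in\mathbb R^J:\ell^Tu\ge0\text{ for all }\ell\in\mathcal L\},\qquad K=\{s\in S:\Delta s\in\mathcal C\}.
$$
Throughout, we require every member of $K$ to be nondecreasing. The unit vectors give the cone $K_{\rm ord}$ of Xue and Wang. The vectors $(M_j(x))_j$, with $x$ not a knot, give the cone $K_{\rm all}$ of all nondecreasing splines. In every case $K_{\rm ord}\subset K\subset K_{\rm all}$.

For a probability measure $\mu$ on $[0,1]$ and a bounded data function $y$, the estimator is
$$
\Pi y=\arg\min_{s\in K}\int(y-s)^2\,d\mu .
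$$
In regression, $\mu$ is the empirical measure of the design and $y$ records the responses. In distribution estimation, $y$ is the empirical distribution function $F_n$. Xue and Wang take $K=K_{\rm ord}$ and $d\mu=dF_n$.

## 3. Finite-sample and asymptotic properties

Write $\langle f,g\rangle=N\int fg\,d\mu$, and let $\|\cdot\|_U$ be the supremum norm on a set $U$. The following conditions will be used.

**(A1)** For every knot interval $U$ and every polynomial $P$ of degree at most $p$,
$$N\mu(U)\le\kappa,\qquad \|P\|_U^2\le\kappa N\int_UP^2\,d\mu.$$

**(A2)** The ratio of the longest knot interval to the shortest is at most $\kappa$.

**(A3)** The function $f$ is nondecreasing, and its derivative of order $r=\lceil\alpha\rceil-1$ is $(\alpha-r)$-Hölder with constant $Q>0$. Here $0<\alpha\le p+1$, and either $K=K_{\rm all}$ or $\alpha\le3$.

**(A4)** The data are $Y_i=f(x_i)+\xi_i$ at fixed points $x_1<\dots<x_n$ with empirical measure $\mu$. The knots are nonrandom. The errors are independent and satisfy $Ee^{t\xi_i}\le e^{\sigma^2t^2/2}$ for all real $t$.

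Under (A2), condition (A1) holds for Lebesgue measure, after enlarging $\kappa$. It also holds with probability tending to one for a sample from a density bounded above and away from zero, provided $N\log n/n\to0$. Indeed, by Markov's polynomial inequality, $|P|\ge\|P\|_U/2$ on a subinterval of length $|U|/(4p^2)$. Bernstein's inequality on a fine grid controls the masses of all such subintervals at once.

Positive constants $c,C$ depend only on $p$, $\kappa$ and, where they occur, $\alpha$ and $L$. For nonnegative numbers $\varepsilon_0,\dots,\varepsilon_J$, the maximal function is
$$
\varepsilon_j^*=\max_{0\le a\le j\le b\le J}\frac{\varepsilon_a+\dots+\varepsilon_b}{b-a+1}.
$$

One further quantity is needed. Let $\gamma\in\mathcal C$, let $L\ge1$ be an integer, and let $\mathbf e_l$ denote a unit vector. Call an index $j$ *rigid* if $L<j\le J-L$ and
$$
\gamma-L^{-1}|\gamma_j|\,\mathbf e_l\notin\mathcal C\quad\text{for all }l\text{ with }|l-j|\le L .
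$$
Thus no nearby increment can be lowered by a fixed fraction of $|\gamma_j|$. Let $D_L(\gamma)$ be the largest $|\gamma_j|$ over rigid indices, or zero if there are none.

**Theorem 3.1** *Assume (A1). Let $f$ be nondecreasing, $g\in S$ and $\gamma\in\mathcal C$. Let the positive numbers $\varepsilon_j$ satisfy*
$$
|\langle y-f,B_j\rangle|+\|f-g\|_{T_j}+|\Delta_jg-\gamma_j|\le\varepsilon_j,\qquad0\le j\le J,
$$
*where the third term is omitted for $j=0$. Then, for every $j$ and $L$,*
$$
\|\Pi y-f\|_{T_j}\le C\,\varepsilon_j^*\log^3\!\Big(2+\frac{D_L(\gamma)}{\varepsilon_j^*}\Big).
$$

Taking $f=g\in K$ and $\gamma=\Delta g$ gives an oracle inequality that needs no smoothness. Under (A1), if $\|y-g\|_\infty\le\varepsilon$, then
$$
\|\Pi y-g\|_\infty\le C\varepsilon\log^3\!\Big(2+\frac{g(1)-g(0)}{\varepsilon}\Big). \tag{1}
$$
If $g$ has ordered coefficients, no index is rigid and the logarithm can be omitted. It can also be omitted for smooth targets, even those that ordered coefficients approximate poorly.

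**Theorem 3.2** *Assume (A1)–(A3), and put $e_j=|\langle y-f,B_j\rangle|$. Then*
$$
\|\Pi y-f\|_{T_j}\le C(QN^{-\alpha}+e_j^*),\qquad 0\le j\le J.
$$
*If $\alpha>1$, the same bound holds for $N^{-1}\|(\Pi y)'-f'\|_{T_j}$.*

**Theorem 3.3** *Under (A1)–(A4), the estimator $\hat f=\Pi y$ satisfies*
$$
\sup_xE|\hat f(x)-f(x)|^2\le C\Big(Q^2N^{-2\alpha}+\frac{\sigma^2N}{n}\Big),
$$
$$
E\|\hat f-f\|_\infty^2\le C\Big(Q^2N^{-2\alpha}+\frac{\sigma^2N\log(N+1)}{n}\Big).
$$
*If $\alpha>1$, both bounds hold for $\hat f'-f'$ after multiplication by $N^2$.*

Balancing the two terms gives the pointwise rate $n^{-\alpha/(2\alpha+1)}$ and the uniform rate $(\log n/n)^{\alpha/(2\alpha+1)}$. These are the minimax rates for Hölder classes (Tsybakov 2009). The derivative of $f$ may vanish on any set.

The next result is in the spirit of Kiefer and Wolfowitz (1976). Let $\hat y_1\le\dots\le\hat y_n$ be the isotonic regression of $Y_1,\dots,Y_n$.

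**Theorem 3.4** *Under (A1)–(A4), the following hold with probability at least $1-1/n$. First,*
$$
\max_i\Big|\frac1n\sum_{l\le i}\{\hat f(x_l)-\hat y_l\}\Big|\le C\Big(QN^{-\alpha-1}+\sigma\sqrt{\frac{\log n}{nN}}\Big). \tag{2}
$$
*Second, for all integers $k\ge n/N$ and $2k<i\le n-2k$,*
$$
f(x_{i-2k})-\rho_k\le\hat f(x_i)\le f(x_{i+2k})+\rho_k,\qquad
\rho_k=C\Big(\sigma\sqrt{\frac{\log n}{k}}+\frac{Qn}{kN^{\alpha+1}}\Big). \tag{3}
$$

To illustrate (3), take $x_i=i/n$ and $f$ Lipschitz. Away from the endpoints, the error is $O_p((\log n/n)^{1/3})$ for every $N\ge(n/\log n)^{1/3}$ allowed by (A1). This includes $N$ proportional to $n$, for which the unconstrained spline is inconsistent. Moreover, with the $N$ that is optimal for the uniform rate, the error in the interior of a flat stretch is $O_p(\sqrt{\log n/n})$.

**Theorem 3.5** *Let $F_n$ be the empirical distribution function of $n$ independent observations from a distribution $F$ on $[0,1]$ that satisfies (A3) with $\alpha>1$. Let $N\le n/\log n$ be nonrandom. The knots and $\mu$ may depend on the data, provided (A1) and (A2) hold with probability tending to one. Then $\hat F=\Pi F_n$ satisfies*
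$$
\|\hat F-F_n\|_\infty=O_p\Big(N^{-\alpha}+\sqrt{\frac{\log n}{nN}}\Big),\qquad
\|\hat F'-F'\|_\infty=O_p\Big(N^{1-\alpha}+\sqrt{\frac{N\log n}{n}}\Big).
$$

With $N\asymp(n/\log n)^{1/(2\alpha-1)}$, the nonnegative spline $\hat F'$ attains the optimal uniform rate for the density. At the same time $\|\hat F-F_n\|_\infty=o_p(n^{-1/2})$, so $\sqrt n(\hat F-F)$ has the usual Brownian bridge limit. Giné and Nickl (2010) obtain these two properties, adaptively, for unconstrained projections. When $\mu$ is Lebesgue measure, Theorem 3.5 needs no lower bound on the density. When $d\mu=dF_n$, such a bound serves only to verify (A1) and (A2).

## 4. An example

Rigidity is a real obstruction, even for the most regular design and knots.

**Theorem 4.1** *Let $p=3$, let the knots be equally spaced, let $\mu$ be Lebesgue measure, and take $K=K_{\rm all}$. For every sufficiently large $N$ there are $g\in K$ and $y\in S$ such that*
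$$
\|\Pi y-g\|_\infty\ge cN^{1/4}\|y-g\|_\infty>0 .
$$

Hence the logarithm in (1) cannot be replaced by a constant. Since $\Pi g=g$, the supremum norm Lipschitz constant of $\Pi$ is at least $cN^{1/4}$. In the example, $g'$ has a double zero in every second interval of a long stretch, and its size grows at least geometrically along that stretch.

We do not claim that the exponents $3$ in Theorem 3.1 and $1/4$ in Theorem 4.1 are sharp. Data-driven choice of $N$ and designs that violate (A1) are not treated.

## Appendix 1. Notation and auxiliary lemmas

The B-spline basis is locally stable (DeVore and Lorentz 1993, Chapter 5, Lemma 4.1). For $v=\sum b_jB_j$, with $C$ depending only on $p$,
$$
|b_j|\le C\|v\|_{T_j},\qquad|\Delta_jv|\le C\int_{\operatorname{supp}M_j}|v'|\,dx. \tag{4}
$$
Put $\Gamma_{ij}=\langle B_i,B_j\rangle$ and $w_j=\langle1,B_j\rangle$. Then (A1) and (4) give
$$
b^T\Gamma b\ge c\sum b_j^2,\qquad c\le w_j\le C,\qquad0\le\Gamma_{ij}\le C\,1\{|i-j|\le p\}. \tag{5}
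$$

By total positivity (Schumaker 1981, Chapter 4), $B_i(x)B_j(x')\ge B_i(x')B_j(x)$ for $i<j$ and $x<x'$. Multiply by $f(x')-f(x)$ and integrate over $x<x'$. This shows that $\bar f_j=\langle f,B_j\rangle/w_j$ is nondecreasing in $j$ whenever $f$ is nondecreasing.

Let $s=\Pi y$, $u=\Delta s$ and
$$R_j=\langle s-y,I_j\rangle,\qquad 0\le j\le J+1,$$
where $I_0=1$ and $I_{J+1}=0$. Optimality means that $\langle s-y,\tilde s-s\rangle\ge0$ for all $\tilde s\in K$. Since $s\pm1$ and $s+I_j$ belong to $K$,
$$
R_0=R_{J+1}=0,\qquad R_j\ge0,\qquad R_j-R_{j+1}=\langle s-y,B_j\rangle. \tag{6}
$$

For ordered coefficients one also has $R_ju_j=0$ for each $j$. This fails for the full cone, and the first three lemmas provide a substitute.

**Lemma A.1** *Let $\gamma\in\mathcal C$, let $(\omega_j)_{j\in\mathbb Z}$ be bounded and nonnegative, and put $\delta_j=\max_{|i-j|\le p}|\omega_i-\omega_j|$. Then*
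$$
\sum_{j=1}^J\omega_jR_j(u_j-\gamma_j)\le\sum_{j=1}^J\delta_jR_j|u_j-\gamma_j|.
$$

*Proof* By scaling we may assume $\omega_j\le1$. Set
$$\tilde u_j=u_j-\omega_j(u_j-\gamma_j)+\delta_j|u_j-\gamma_j|.$$
Let $\ell\in\mathcal L$ and fix $i$ in its support. On that support, $\tilde u_j\ge(1-\omega_i)u_j+\omega_i\gamma_j$, so $\ell^T\tilde u\ge0$. Thus $\tilde u\in\mathcal C$. Apply the optimality condition to $\tilde s=s+\sum(\tilde u_j-u_j)I_j$. ∎

**Lemma A.2** *There is $\vartheta\in(0,1/2]$, depending only on $p$, with the following property. Suppose that $[j-l,j+l]\subset[1,J]$, that $R_i>0$ on this range, and that $|R_i/R_{i'}-1|\le\vartheta$ there whenever $|i-i'|\le p$. Then*
$$|u_j|\le Ce^{-cl}\max_{|i-j|\le l}|u_i|.$$

*Proof* We use the hole-filling device of Widman (1971). Put $V(r)=\sum_{|i-j|\le r}|u_i|$, and let $p\le r\le l-p$. Lemma A.1 with $\gamma=0$, and with $\omega_i=1/R_i$ for $|i-j|\le r$ and zero otherwise, gives
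$$
\sum_{|i-j|\le r}u_i\le\vartheta V(r-p)+2\{V(r+p)-V(r-p)\}.
$$
Let $\Omega$ be the union of the supports of the $M_i$ with $|i-j|\le r-p$. These $M_i$ have integral one over $\Omega$, and those with $|i-j|>r$ have integral zero. Since $s'\ge0$, (4) gives a constant $C_p\ge1$ such that
$$
V(r-p)\le C_p\int_\Omega s'\,dx\le C_p\Big[\sum_{|i-j|\le r}u_i+2\{V(r)-V(r-p)\}\Big].
$$
Choose $\vartheta=1/(2C_p)$. The two displays yield
$$V(r-p)\le\frac{8C_p}{1+8C_p}V(r+p).$$
Iterate from $V(0)=|u_j|$, and use $V(l)\le(2l+1)\max_{|i-j|\le l}|u_i|$. ∎

**Lemma A.3** *Let $\gamma\in\mathcal C$ and $1/2\le\Lambda\le W$. Suppose that positive numbers $h_j$, $j\in\mathbb Z$, satisfy*
$$
h_i\le h_j\Big(1+\frac{|i-j|}W\Big),\quad|R_{j+1}-R_j|\le h_j,\quad|u_j-\gamma_j|\le h_j,\quad D_L(\gamma)\le e^\Lambda h_j
$$
*whenever the terms are defined. Then there is a set $Z\subset\{0,\dots,J\}$, containing $0$ and $J$, with two properties.*

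*(i) $R_j\le C\Lambda h_j$ for $j\in Z$.*

*(ii) If $a<b$ are consecutive elements of $Z$ and $b-a\ge2$, then for some number $\zeta$,*
$$
\|s-\zeta\|_{T_i}\le C\{h_ae^{-c(i-a)}+h_be^{-c(b-i)}\},\qquad a\le i<b.
$$

*Proof* Let $H=\{1\le j\le J:R_j>C_1h_j\}$. Take $C_1$ so large that $|R_i/R_j-1|\le\vartheta$ whenever $j\in H$, $0\le i\le J+1$ and $|i-j|\le L+2p$. Because $R_0=R_{J+1}=0$, every $j\in H$ then satisfies $L<j\le J-L$.

Suppose that $j\in H$ is not rigid. Then $\gamma-L^{-1}|\gamma_j|\mathbf e_l\in\mathcal C$ for some $l$ with $|l-j|\le L$. Apply Lemma A.1 to this vector, with $\omega$ the indicator of $[l-p,l+p]$. Since $\delta_l=0$,
$$
L^{-1}|\gamma_j|R_l\le2\sum_{|i-l|\le2p}R_i|u_i-\gamma_i|\le CR_lh_j .
$$
Consequently $|u_j|\le Ch_j+D_L(\gamma)\le Ce^\Lambda h_j$ for every $j\in H$, rigid or not.

Let $d(j)$ be the distance from $j$ to $\mathbb Z\setminus H$. Lemma A.2, with $l=d(j)-1$, gives a constant $c_1>0$ such that
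$$
|u_j|\le Ce^{\Lambda-c_1d(j)}h_j,\qquad j\in H. \tag{7}
$$
Here the linear growth of $h$ has been absorbed into the exponential.

Put $l_0=p+\lceil\Lambda/c_1\rceil$ and $Z=\{0\le j\le J:d(j)\le l_0\}$. To obtain (i), sum the increments of $R$ from the nearest index outside $H$, noting that $l_0\le C\Lambda\le CW$.

For (ii), all integers in $(a-l_0,b+l_0)$ belong to $H$. Thus (7) gives
$$|u_i|\le Ce^{-c_1\min(i-a,\,b-i)}h_i,\qquad a-p<i<b+p.$$
Let $\zeta$ be the coefficient of $s$ with index $\lfloor(a+b)/2\rfloor$, and sum these bounds outwards from that index. On $T_i$, the spline $s$ is a convex combination of its coefficients with indices in $[i-p,i+p]$. This proves (ii). ∎

**Lemma A.4** *Under (A2) and (A3), there are $g\in S$, $\gamma\in\mathcal C$ and $L\le C$ such that $D_L(\gamma)=0$ and*
$$\|f-g\|_\infty+\max_j|\Delta_jg-\gamma_j|\le CQN^{-\alpha}.$$
*If $\alpha>1$, then also $\|f'-g'\|_\infty\le CQN^{1-\alpha}$.*

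*Proof* A nonnegative vector has no rigid indices. For $\alpha\le1$ it therefore suffices to take $g=\sum f(t_j)B_j$ and $\gamma=\Delta g$.

For $\alpha>1$, the quasi-interpolant $g$ of de Boor and Fix (1973) satisfies $\|f-g\|_\infty\le CQN^{-\alpha}$ and $\|f'-g'\|_\infty\le CQN^{1-\alpha}$. Put $\gamma_j=\Delta_jg+\eta$, where $\eta=C_*QN^{-\alpha}$ and $C_*$ will be chosen large.

Suppose first that $\alpha\le3$. Let $P$ be the Taylor polynomial of $f'$ of degree $\lceil\alpha\rceil-2\le1$ at the Greville point of $M_j$ (at any point of its support if $p=1$). In the B-spline expansion of $P$, the coefficient of $M_j$ is a positive multiple of the value of $P$ at that point, and hence is nonnegative. By (4), it differs from $\Delta_jg$ by at most $CQN^{-\alpha}$. Thus $\gamma\ge0$ for large $C_*$.

Now let $K=K_{\rm all}$. In this part, $c$ and $C$ do not depend on $L$ or $C_*$. By (A2), $M_j\le CN$ and $\sum M_j\ge cN$. For large $C_*$,
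$$q:=\sum\gamma_jM_j\ge f'+cN\eta,$$
so $\gamma\in\mathcal C$.

Fix $j$ with $L<j\le J-L$. Let $\Omega=\bigcup_{|l-j|\le L}\operatorname{supp}M_l$ and $\Phi=\|f'\|_\Omega$. By (4), $|\gamma_j|\le C\Phi/N+2\eta$. For $L\ge p$ we have $|\Omega|\asymp L/N$. On $\Omega$, the function $f'$ is therefore within $\tau=CQ(L/N)^{\alpha-1}$ of a polynomial of degree less than $p$. Markov's inequality and $f'\ge0$ give
$$f'\ge\Phi/2-2\tau$$
on a subinterval of length $|\Omega|/(4p^2)$. For large $L$, this subinterval contains $\operatorname{supp}M_l$ for some $l$ with $|l-j|\le L$. If $C_*$ is large in terms of $L$, then on that support
$$
q\ge c(\Phi+N\eta),\qquad L^{-1}|\gamma_j|M_l\le CL^{-1}(\Phi+N\eta).
$$
Choose $L$ first and then $C_*$. The spline $q-L^{-1}|\gamma_j|M_l$ is nonnegative, so $j$ is not rigid. ∎

## Appendix 2. Proof of Theorem 3.1

Fix an index $j_0$ and put
$$
A=\varepsilon_{j_0}^*,\qquad\Lambda=\log\{2+D_L(\gamma)/A\},\qquad W=\lceil C_0\Lambda^2\rceil .
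$$
The constant $C_0$ will be large, and in particular $W\ge\max(\Lambda,4p+4)$. Until the final display, the other constants do not depend on $C_0$.

*Step 1: recentring.* Write $s-g=\sum b_jB_j$. Let $j_1$ maximise $|b_j|/(W+|j-j_0|)$, and define
$$
m=|b_{j_1}|,\qquad d_j=|j-j_1|,\qquad\nu=1+|j_1-j_0|/W,\qquad\eta=\nu AW .
$$
The definitions of $j_1$ and $A$ imply
$$
|b_j|\le m(1+d_j/W),\qquad\sum_{d_j\le l}\varepsilon_j\le\eta(1+2l/W). \tag{8}
$$
We shall prove that
$$
m\le C\Lambda\eta. \tag{9}
$$

We may assume $m\ge\eta$, so that $m\ge A$. By (5), (6) and the hypotheses,
$$
R_j-R_{j+1}=(\Gamma b)_j+O(\varepsilon_j),\qquad u_j-\gamma_j=b_j-b_{j-1}+O(\varepsilon_j). \tag{10}
$$
Lemma A.3 therefore applies with $h_j=Cm(1+d_j/W)$. Let $Z$ be the set it provides.

*Step 2: a bound on $R$ near $j_1$.* Let $j\in\{0,\dots,J\}\setminus Z$ satisfy $d_j\le W$, and let $a<j<b$ be its neighbours in $Z$. Put
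$$w^-=\sum_{a\le i<j}w_i\asymp j-a,\qquad w^+=\sum_{j\le i<b}w_i\asymp b-j.$$
Let $f^-$ and $f^+$ be the corresponding weighted means of the $\bar f_i$. Then $f^-\le f^+$.

By Lemma A.3(ii), for $a\le i<b$,
$$
R_i-R_{i+1}=w_i(\zeta-\bar f_i)+O\big(\varepsilon_i+h_ae^{-c(i-a)}+h_be^{-c(b-i)}\big).
$$
By (8), the error terms sum to at most $Cm\{1+(j-a)/W\}$ over $a\le i<j$. Here we used $h_be^{-c(b-j)}\le Cm$. Symmetrically, they sum to at most $Cm\{1+(b-j)/W\}$ over $j\le i<b$. Bounding $R_a$ and $R_b$ by Lemma A.3(i), we obtain
$$
\begin{aligned}
R_j/w^-&=f^--\zeta+O\{\Lambda m(1/w^-+1/W)\},\\
R_j/w^+&=\zeta-f^++O\{\Lambda m(1/w^++1/W)\}.
\end{aligned}\tag{11}
$$

Suppose first that $Z$ has no element within distance $W$ of $j_1$. Use the first line of (11) at $j=j_1-p$, where $f^-\le\inf_{T_{j_1}}f$. Use the second at $j=j_1+p+1$, where $f^+\ge\sup_{T_{j_1}}f$. Both indices lie in the same gap of $Z$, and $R_j\ge0$. Hence
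$$\|f-\zeta\|_{T_{j_1}}\le C\Lambda m/W.$$
Lemma A.3(ii) also gives $\|s-\zeta\|_{T_{j_1}}\le Cm/W$. By (4) and (8),
$$m\le C\|s-g\|_{T_{j_1}}\le C\Lambda m/W+C\eta.$$
For large $C_0$, this proves (9).

In the remaining case, every $j$ with $d_j\le W$ lies within $2W$ of $Z$. Thus $\min(w^-,w^+)\le CW$ in (11). Adding its two lines and using $f^-\le f^+$ gives
$$
0\le R_j\le C\Lambda m\qquad\text{whenever }d_j\le W. \tag{12}
$$
For $j\in Z$, this bound is Lemma A.3(i).

*Step 3: a local energy estimate.* We use a cutoff, as in the interior estimates of Nitsche and Schatz (1974). Let
$$\chi_j=(1-2d_j/W)_+,\qquad\omega_j=\chi_j^2,\qquad X^2=\sum\chi_j^2b_j^2\ge m^2.$$
Then $\delta_j\le C(\chi_j/W+1/W^2)$, and $\delta_j=0$ for $d_j>W/2+p$. By the Cauchy–Schwarz inequality and (8),
$$
\sum_{j=0}^J(\delta_j+\delta_{j+1})|b_j|\le C\big(X/\sqrt W+m/W\big)\le CX/\sqrt W. \tag{13}
$$
Lemma A.1, together with (8), (10), (12) and (13), gives
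$$
\sum_{j=1}^J\omega_jR_j(b_j-b_{j-1})\le C\Lambda m\big(X/\sqrt W+\eta\big).
$$

Since $R_0=R_{J+1}=0$, the left side equals
$$
\sum_{j=0}^J\omega_jb_j(R_j-R_{j+1})+\sum_{j=0}^J(\omega_j-\omega_{j+1})R_{j+1}b_j .
$$
The second sum is $O(\Lambda mX/\sqrt W)$ by (12) and (13). By (8) and (10), the first differs by $O(m\eta)$ from
$$
\sum_{i,j}\Gamma_{ij}\chi_j^2b_ib_j
=\sum_{i,j}\Gamma_{ij}(\chi_ib_i)(\chi_jb_j)+\frac12\sum_{i,j}\Gamma_{ij}(\chi_i-\chi_j)^2b_ib_j .
$$
By (5) and (8), this is at least $cX^2-Cm^2/W$. Combining these estimates and using $m\le X$,
$$
cX^2\le C\big(\Lambda/\sqrt W+1/W\big)X^2+C\Lambda m\eta .
$$
For large $C_0$ the first term on the right is absorbed, and (9) follows.

Finally, the choice of $j_1$ gives $|b_j|\le2m/\nu$ for $|j-j_0|\le p$. Therefore
$$
\|s-f\|_{T_{j_0}}\le2m/\nu+A\le C\Lambda AW\le CA\Lambda^3. \qquad ∎
$$

## Appendix 3. Proofs of Theorems 3.2 and 3.3

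Apply Theorem 3.1 with $g,\gamma,L$ from Lemma A.4 and $\varepsilon_j=e_j+CQN^{-\alpha}$. This gives the first assertion of Theorem 3.2. For the second, apply Markov's inequality to $s-g$ on each knot interval in $T_j$, and add the bound on $g'-f'$.

Under (A4),
$$e_j=\frac Nn\Big|\sum_i\xi_iB_j(x_i)\Big|.$$
By (A1), $T_j$ contains at most $Cn/N$ design points. Hence $e_j$ is the absolute value of a sub-Gaussian variable with variance parameter $v=C\sigma^2N/n$. It follows that $E\max_je_j^2\le Cv\log(N+1)$, which proves the uniform bound.

For the pointwise bound, put $\bar e_k=2^{-k}\sum_{|i-j|<2^k}e_i$ for $k\ge0$. Then $e_j^*\le2\sup_k\bar e_k$. The variables $e_i$ and $e_{i'}$ are independent when $|i-i'|>p$. Thus $(E\bar e_k)^2\le Cv$ and $\operatorname{var}(\bar e_k)\le C2^{-k}v$, and
$$
E(e_j^*)^2\le8\sup_k(E\bar e_k)^2+8\sum_k\operatorname{var}(\bar e_k)\le Cv .
$$
Theorem 3.2 now gives all assertions of Theorem 3.3. ∎

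## Appendix 4. Proof of Theorem 3.4

By a union bound, with probability at least $1-1/n$,
$$
\Big|\sum_{l=i}^{i'}\xi_l\Big|\le C\sigma\sqrt{(i'-i+1)\log n}\qquad\text{for all }i\le i'. \tag{14}
$$
Work on this event, and put $\varepsilon=QN^{-\alpha}+\sigma\sqrt{N\log n/n}$.

Abel summation gives $|\langle y-f,\phi\rangle|\le C\varepsilon$ whenever $\phi$ is supported in some $T_j$ and has supremum and total variation at most $C$. Theorem 3.2 then gives $\|s-f\|_\infty\le C\varepsilon$. Hence Lemma A.3 applies with $\gamma$ from Lemma A.4, $h_j=C\varepsilon$ and $\Lambda=W=1$.

Let $G_s(x)$, $G_y(x)$ and $G_{\hat y}(x)$ be the integrals of $s$, $y$ and $\hat y$ over $[0,x]$ with respect to $N\mu$. Regard them as cumulative sum diagrams, plotted against $\mu[0,x]$ and starting at the origin. Then $G_s$ is convex, and $G_{\hat y}$ is the greatest convex minorant of $G_y$ (Robertson, Wright and Dykstra 1988, Chapter 1).

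By (6), $R_j=\langle y-s,1-I_j\rangle$. For $x\in T_j$, the function $1_{[0,x]}-(1-I_j)$ is supported in $T_j$. Therefore
$$
|G_y(x)-G_s(x)-R_j|\le C\varepsilon,\qquad x\in T_j. \tag{15}
$$
Since $R_j\ge0$, the convex diagram $G_s-C\varepsilon$ lies below $G_y$, and hence below $G_{\hat y}$.

Conversely, (15) and Lemma A.3(i) give
$$G_{\hat y}-G_s\le G_y-G_s\le C\varepsilon\quad\text{on }\bigcup_{j\in Z}T_j.$$
On the closure of each complementary interval, Lemma A.3(ii) gives $N\int|s-\zeta|\,d\mu\le C\varepsilon$. There $G_s$ is within $C\varepsilon$ of an affine diagram. Convexity of $G_{\hat y}$ extends the bound from the endpoints to the whole interval. Thus $|G_{\hat y}-G_s|\le C\varepsilon$ everywhere, which is (2).

For (3), monotonicity and (2) give
$$
\hat f(x_i)\le\frac1k\sum_{l=i+1}^{i+k}\hat f(x_l)\le\hat y_{i+k}+\frac{C\varepsilon n}{Nk}.
$$
By the min–max formula for isotonic regression and (14),
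$$
\hat y_{i+k}\le\max_{a\le i+k}\frac{Y_a+\dots+Y_{i+2k}}{i+2k-a+1}\le f(x_{i+2k})+C\sigma\sqrt{\frac{\log n}k}.
$$
Since $k\ge n/N$, these inequalities prove the upper bound. The lower bound is symmetric. ∎

## Appendix 5. Proof of Theorem 3.5

Work on the event that (A1) and (A2) hold. Let $g_0,\gamma,L$ be given by Lemma A.4 for $F$, and set
$$g=g_0+\sum_j(F_n-F)(t_j)B_j.$$
Let $o_n$ be the largest oscillation of $F_n-F$ on an interval of length $(p+1)\kappa/N$. The density is bounded and $N\le n/\log n$. Bernstein's inequality on the grid $\{i/n\}$, together with monotonicity between grid points, gives
$$o_n=O_p\big(\sqrt{\log n/(nN)}\big).$$

Put $\varepsilon=QN^{-\alpha}+o_n$. Then $\|F_n-g\|_\infty+\max_j|\Delta_jg-\gamma_j|\le C\varepsilon$. Theorem 3.1, applied with $y=f=F_n$, yields $\|\hat F-F_n\|_\infty\le C\varepsilon$.

For the density, write
$$\hat F'-F'=(\hat F-g)'+(g-g_0)'+(g_0-F)'.$$
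Each term is at most $CN\varepsilon$ in absolute value. This follows from Markov's inequality for the first, from $|\Delta_j(g-g_0)|\le o_n$ for the second, and from Lemma A.4 for the third. ∎

## Appendix 6. Proof of Theorem 4.1

Rescale so that the knots are the integers in $[-10,N-10]$. Then $\langle\cdot,\cdot\rangle$ is the Lebesgue inner product. Relabel the B-splines so that, away from the ends, $M_j$ has support $[j-1,j+2]$. At $x=2i+r$ with $0<r<1$, the nonzero values are
$$
M_{2i-1}(x)=\tfrac12(1-r)^2,\qquad M_{2i}(x)=\tfrac12+r-r^2,\qquad M_{2i+1}(x)=\tfrac12r^2. \tag{16}
$$

*Step 1: reduction to a tangent cone.* Let $2k+20\le N$, and take arbitrary points $x_i=2i+r_i$ with $0<r_i<1$ for $1\le i\le k$. Choose $q_i>0$ such that
$$q_{i+1}r_{i+1}(1+r_{i+1})=q_i(1-r_i)(2-r_i).$$
Define $g_0'$ by giving $M_{2i-1},M_{2i},M_{2i+1}$ the coefficients
$$q_ir_i(1+r_i),\qquad-q_ir_i(1-r_i),\qquad q_i(1-r_i)(2-r_i),$$
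and giving every other $M_j$ the coefficient one.

On $[2i,2i+1]$ we have $g_0'=q_i(x-x_i)^2$. On each adjacent knot interval, the endpoint values and the middle Bernstein coefficient of $g_0'$ are positive. Elsewhere, only positive B-spline coefficients contribute. Thus $g_0'\ge0$, with zeros exactly at the $x_i$.

As $t\to\infty$, the convex sets $K-tg_0$ increase. They are contained in
$$\mathcal T=\{w\in S:w'(x_i)\ge0,\ 1\le i\le k\},$$
and their union contains every $w$ for which these inequalities are strict. The union is therefore dense in $\mathcal T$. Consequently, for $e\in S$, the spline $\Pi(tg_0+e)-tg_0$ converges to the projection of $e$ onto $\mathcal T$. That projection equals $v\in S$ if there are $\lambda_i\ge0$ with
$$
v'(x_i)=0\ \text{ for all }i,\qquad\langle v-e,w\rangle=\sum_i\lambda_iw'(x_i)\ \text{ for all }w\in S. \tag{17}
$$
It suffices to satisfy (17) with $\|e\|_\infty\le C$ and $\|v\|_\infty\ge cN^{1/4}$.

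*Step 2: the points and multipliers.* Put $\theta=17/630$. The function
$$\phi(\rho)=\frac{\rho(1-\theta\rho)}{2+\rho}$$
has positive derivative on $[-1,3]$, and its range there contains $[-\frac12,\frac12]$. For large $H$ and $100\le\lambda\le2H$, let
$$z(\lambda)=\big\{\lambda^{-1/2}+(\lambda/H)^{1/2}\big\}^{-1}.$$
Then $c\le z\le\sqrt\lambda$ and $|\lambda z'/z|\le\frac12$. Define functions $\rho,a,o,\tau$ of $\lambda$ by
$$
\phi(\rho)=-\frac{\lambda z'}z,\qquad a=\frac z{1+\rho/2},\qquad o=\rho a,\qquad\tau=\frac{a-\theta o}2 .
$$
We have $2z/5\le a\le2z$, $z/6\le\tau\le1.1z$ and $|o|\le Cz$. The derivatives of $z,a,o,\tau$ are $O(z/\lambda)$, and $z''=O(z/\lambda^2)$. All these bounds are uniform in $H$. The definitions also give
$$az'=-\tau o/\lambda. \tag{18}$$

Start at $\lambda_1=100$ and set $\lambda_{i+1}=\lambda_i+4a(\lambda_i)$, stopping at the first $k_0$ with $\lambda_{k_0}\ge H$. At each step $\lambda_{i+1}\le2\lambda_i$. For $i\le k_0$, let $z_i,a_i,o_i,\tau_i$ be the values of these functions at $\lambda_i$. They are $O(1)$ at $i=1$ and $i=k_0$.

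For $i>k_0$, put
$$\lambda_i=\lambda_{i-1}-1,\qquad z_i=z_{k_0},\qquad a_i=o_i=0,\qquad\tau_i=1,$$
stopping at the first $k$ with $\lambda_k\le100$. Then $k\le CH$. Set $z_0=z_1$ and $r_i=\tau_i/\lambda_i\in(0,1/8)$.

Because $z^2/\lambda\le1$, consecutive values of each of $z_i,a_i,o_i,\tau_i$ differ by $O(1)$, and $r_i(\tau_i+|o_i|)=O(1)$. Taylor's formula and (18) give
$$
z_i-z_{i-1}=-4r_io_i+O(r_i). \tag{19}
$$
Indeed, for $2\le i\le k_0$ the remainder is $O(z_i^3/\lambda_i^2)=O(r_i)$. For the other indices, (19) is immediate.

*Step 3: the spline $v$.* Define $v=\sum b_jB_j$ by
$$b_{2i}=-z_i,\qquad b_{2i-1}=-z_{i-1}+c_i\qquad(1\le i\le k),$$
with $b_j=-z_0$ for $j\le0$ and $b_j=-z_k$ for $j\ge2k$. By (16), the equations $v'(x_i)=0$ read
$$
(2r_i-\tfrac32r_i^2)c_i=\tfrac12r_i^2c_{i+1}-(\tfrac12+r_i-r_i^2)(z_i-z_{i-1}),\qquad c_{k+1}=0.
$$
Use them to define the $c_i$ backwards. By (19),
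$$|c_i-o_i|\le\tfrac12|c_{i+1}-o_{i+1}|+C,$$
where $o_{k+1}=0$. Thus $c_i=o_i+O(1)$, and
$$
b_{2i-1}=-a_i+o_i/2+O(1),\qquad b_{2i}=-a_i-o_i/2+O(1).
$$
Some $\lambda_i$ with $i\le k_0$ lies in $[\sqrt H,2\sqrt H]$, and there $z_i\ge cH^{1/4}$. Hence $\|v\|_\infty\ge cH^{1/4}$ by (4).

*Step 4: the perturbation $e$.* The interior rows of $\Gamma$ are
$$\tfrac1{5040}(1,120,1191,2416,1191,120,1).$$
Their sum is $1$, and their alternating sum is $17/315=2\theta$. It follows that
$$
\langle v,B_{2i-1}\rangle=-2\tau_i+O(1),\qquad\langle v,B_{2i}\rangle=2\tau_i-2a_i+O(1).
$$

Put $R_j=\sum_i\lambda_iM_j(x_i)$. By (16) and $\lambda_ir_i^2=O(1)$,
$$
R_{2i-1}=\lambda_i/2-\tau_i+O(1),\qquad R_{2i}=\lambda_i/2+\tau_i+O(1).
$$
Since $\lambda_{i+1}-\lambda_i=4a_i+O(1)$, we obtain
$$\langle v,B_j\rangle-(R_j-R_{j+1})=O(1).$$
This holds for all $j$, because both terms are bounded at and beyond the ends of the construction.

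Define $e\in S$ by
$$\langle e,B_j\rangle=\langle v,B_j\rangle-(R_j-R_{j+1}).$$
As $B_j'=M_j-M_{j+1}$, (17) holds. A banded matrix that is bounded and boundedly invertible on $\ell_2$ has exponentially decaying inverse entries (Demko 1977). By (5), this gives $\|e\|_\infty\le C$.

Finally, take $H$ to be a sufficiently small fixed multiple of $N$. For large $t$, the pair $g=tg_0$, $y=g+e$ has the required property. ∎
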